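# On the Tightness of the Regret Bound for Batch Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the regret bound of order $\gamma_T\sqrt{dT\ln T}$ for Gaussian process batch Thompson sampling is tight over smooth kernels, with or without discretization. Rescaling the variance inflation gains at most a power of $\ln\gamma_T$, even on the unit interval.

## 1 Introduction

Thompson sampling (TS) is a standard way to optimize an unknown function when evaluations run in parallel. Building on [3, 5, 7], Chowdhury and Gopalan [6] gave a frequentist guarantee for it in this setting. On a $d$-dimensional domain with information gain $\gamma_T$, their algorithm GP-BTS has regret of order $\gamma_T\sqrt{dT\ln T}$, times a factor depending on the batch size. Their upper confidence bound algorithm IGP-BUCB saves the factor $\sqrt{d\ln T}$. They attribute this factor to the discretization of the domain, and pose a discretization-free analysis as an open problem, even for sequential feedback. A further factor $\sqrt{\gamma_T}$ in the bound comes from inflating the posterior variance.

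Takeno and Iwazaki [12] have since made the cost of batching additive for a variant of GP-BTS, keeping the leading term. Roy et al. [11] give a discretization-free bound in terms of a contraction rate and a kernel-dependent constant. On the negative side, Wang et al. [13] show that a factor $\sqrt{\ln T}$ is necessary in the noise-free simple regret for a one-dimensional Matérn kernel. Jaiswal et al. [9] prove a lower bound for tempered linear TS on a hypercube. Closest to our work, Hamidi and Bayati [8] show that uninflated linear TS can have linear regret, using changing action sets or a parameter of large norm. These results do not determine how much inflation is needed on a fixed domain with $d\ll\gamma_T$, which is the usual situation in Bayesian optimization.

**Contributions.** We first show that the bound of [6] is tight up to an absolute constant, whether or not the domain is discretized (Theorem 1). Our main result is that retuning does not help (Theorem 2). In every dimension, including $d=1$, there is a smooth kernel on which every slowly varying inflation incurs regret $\gamma_T\sqrt{dT\ln T}$, up to a power of $\ln\gamma_T$. The cause is an instability of the posterior covariance. With independent arms, inflation stabilizes the allocation of TS against reward noise [14]. With correlated arms, we show that the covariance can amplify the remaining effect of the noise until it determines the allocation.

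## 2 Problem Statement

A learner maximizes $f:D\to\mathbb R$ on $D=[0,1]^d$. In round $t$ it plays $x_t$ and generates the reward $y_t=f(x_t)+\epsilon_t$. It knows all its earlier actions, but only the rewards $y_1,\dots,y_{\mathcal S(t)}$. The feedback mapping $\mathcal S$ is fixed and satisfies $1\le t-\mathcal S(t)\le M$. This covers batches, delays and the sequential case $M=1$.

**Regret.** The cumulative regret is $R_T=\sum_{t\le T}(\max_Df-f(x_t))$.

**Regularity assumptions.** We call a kernel *smooth* if $k(x,x')=\langle\varphi(x),\varphi(x')\rangle$ for a $C^\infty$ map $\varphi$ into a Euclidean space, with $\|\varphi\|\le1$ and $\|\partial_i\varphi\|\le1$ for all $i$. We require $\|f\|_k\le1$, and the noise is i.i.d. centered Gaussian with variance at most one. The assumptions of [6] then hold with $B=R=1$ and Lipschitz constant $L\le1$.

The letters $c,C$ denote positive absolute constants, which may change between occurrences.

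## 3 Algorithms

**The posterior.** Let $\mu_t$ and $k_t$ be the posterior mean and covariance after $t$ observations, under the prior $GP(0,k)$ with regularizer $\lambda=1$. The maximum information gain is $\gamma_t=\max_{|A|=t}\frac12\ln\det(I+K_A)$.

**GP-BTS.** In round $t$ the algorithm draws $f_t\sim GP(\mu_{\mathcal S(t)},v_t^2k_{t-1})$ and maximizes it over a closed set $D_t\subseteq D$. We call $v_t$ the *inflation*. The inflation prescribed in [6] is
$$v_t=\sqrt{\xi_M}\Big(1+\sqrt{2(\gamma_{\mathcal S(t)}+\ln(2/\delta))}\Big),\tag{1}$$
where $\xi_M$ is an upper bound on $k_{\mathcal S(t)}(x,x)/k_{t-1}(x,x)$. For fixed $\delta$ and $\gamma_T\ge1$, Theorems 1 and 2 of [6] give, with probability $1-\delta$,
$$R_T^{\text{IGP-BUCB}}=O\big(\sqrt{\xi_M}\,\gamma_T\sqrt T\big),\qquad R_T^{\text{GP-BTS}}=O\big(\sqrt{\xi_M}\,\gamma_T\sqrt{dT\ln(dT)}\big).\tag{2}$$

**Decision sets.** We assume only that, for $t\ge\sqrt T$, every point of $D$ is within sup-distance $T^{-1/4}/8$ of $D_t$. This includes the grids of [6] and the undiscretized choice $D_t=D$.

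## 4 Regret Lower Bounds for GP-BTS

An integer $r$ sets the size of the information gain. Throughout, $r$ exceeds a sufficiently large absolute constant, and
$$d\ln T\le r,\qquad T\ge Mr^{24}.\tag{3}$$
Both theorems hold for all feedback mappings and decision sets described above.

**Theorem 1 (Prescribed inflation).** *There is a smooth kernel with $cr\le\gamma_T\le r$ and the following property. For every $\xi_M\ge1$ and $\delta\in(0,1]$ there is an $f$ with $\|f\|_k\le1$ on which GP-BTS, with inflation (1) and $\mathcal N(0,1)$ noise, satisfies*
$$R_T\ge c\min\big\{T,\ \sqrt{\xi_M}\,\gamma_T\sqrt{dT\ln T}\big\}$$
*with probability at least $1-1/r$.*

Thus no analysis can remove the factor $\sqrt{d\ln T}$ from (2). The next theorem allows the algorithm to be retuned.

**Theorem 2 (Every slowly varying inflation).** *Let $\kappa\ge\ln r$ satisfy $\kappa^{2000}\le d\ln T$. There is a smooth kernel with $k(x,x)\le1/M$ and*
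$$\tfrac19r\ln r\le\gamma_t\le6r\ln r\qquad\text{for }T/(2r^8)\le t\le T,$$
*which has the following property. For every $v\ge1$ there are an $f$ with $\|f\|_k\le1$ and a noise level $\varsigma\le1$ such that, if*
$$v\le v_t\le\kappa v\qquad\text{for all }T/r^8<t\le T,\tag{4}$$
*then under $\mathcal N(0,\varsigma^2)$ noise, with probability at least $1-1/r$,*
$$R_T\ge\kappa^{-500}\,\gamma_T\sqrt{dT\ln T}.$$
*If $v\le\kappa^{-500}\sqrt r$, the bound improves to $R_T\ge r^{7/4}\sqrt T/4$. If $v\ge\kappa^{500}$, one can take $\varsigma=1$.*

The inflation may depend on the past, subject to (4). The first $T/r^8$ actions may be chosen by any rule, so initialization phases of that length are covered.

On this kernel $\xi_M=2$ is valid because $k(x,x)\le1/M$. Moreover, (4) allows every constant inflation $v\ge1$ and every rescaling of (1) that stays above one. Taking $\kappa=\ln r$, we see that Theorem 2 **matches** (2) up to a power of $\ln\gamma_T$. It also shows that inflation of order $\sqrt{\gamma_T}$ is necessary, to the same accuracy.

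***Remark.*** Take $d=1$, $M\le\sqrt T$ and $r=\lceil(\ln T)^A\rceil$ for a fixed $A\ge1$. Then $\gamma_T$ is polylogarithmic. The best worst-case regret among inflations satisfying (4) is $\gamma_T\sqrt{T\ln T}$, up to a power of $\ln\ln T$. On the same kernel IGP-BUCB has regret $O(\gamma_T\sqrt T)$.

## 5 Outline of the Construction

Large inflation is costly because the maximum of a sample over many suboptimal arms overshoots. Agrawal and Goyal [2] used this effect for independent arms. Appendix B applies it to hypercubes of dimension about $d\ln T$.

Small inflation is costly if the posterior mean at the optimum is biased downwards. Lattimore [10] showed that adaptive covariates can create a least-squares bias of order $\sqrt r$ standard deviations in $r$ dimensions. Hamidi and Bayati [8] add up the biases of many small blocks. We use both ideas, but here TS must generate the harmful design itself, on a fixed domain.

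The difficulty is that reward noise changes the choice probabilities in a small block by only about $1/v$. This suggests a total bias of $\sqrt r/v$, which inflation $v=r^{1/4}$ would already cover. Our blocks amplify the noise. Each has two families of arms, and playing either family reduces the posterior variance of its rival faster than its own. A preference of size $1/v$ therefore grows exponentially to constant size. Appendix C proves this.

**Challenges and future work.** Our kernels depend on the horizon, and we claim nothing for a fixed squared exponential or Matérn kernel. The exponents in Theorem 2 are not optimized, so its content is asymptotic. Inflations that vary by a large power of $\gamma_T$ over the window in (4), and joint tuning of $\lambda$, remain open.

## References

[1] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

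[2] S. Agrawal and N. Goyal. Further optimal regret bounds for Thompson sampling. AISTATS, 2013.

[3] S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. ICML, 2013.

[4] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

[5] S. R. Chowdhury and A. Gopalan. On kernelized multi-armed bandits. ICML, 2017.

[6] S. R. Chowdhury and A. Gopalan. On batch Bayesian optimization. arXiv:1911.01032, 2019.

[7] T. Desautels, A. Krause and J. Burdick. Parallelizing exploration-exploitation tradeoffs in Gaussian process bandit optimization. JMLR, 2014.

[8] N. Hamidi and M. Bayati. On frequentist regret of linear Thompson sampling. arXiv:2006.06790, 2020.

[9] P. Jaiswal, D. Pati, A. Bhattacharya and B. K. Mallick. Posterior tempering explains variance inflation in linear and generalized linear Thompson sampling. arXiv:2609.01999, 2026.

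[10] T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. COLT, 2023.

[11] S. Roy, P. Jaiswal, A. Bhattacharya, D. Pati and B. K. Mallick. Frequentist regret analysis of Gaussian process Thompson sampling via fractional posteriors. arXiv:2602.14472, 2026.

[12] S. Takeno and S. Iwazaki. Improved regret analysis for parallel Gaussian process bandit optimization. arXiv:2608.16492, 2026.

[13] H. Wang, Y. Zheng, S. Wang and S. H. Ng. Convergence rates of Gaussian process Thompson sampling for efficient global optimization. arXiv:2610.19925, 2026.

[14] S. Yan and H. Zhong. Optimism stabilizes Thompson sampling for adaptive inference. arXiv:2602.06014, 2026.

# Appendix

## A Relevant Definitions and Results

Write $f=\langle\theta,\varphi\rangle$, so that $\|f\|_k\le\|\theta\|$. With $\phi_t=\varphi(x_t)$, define
$$V_t=I+\sum_{i\le t}\phi_i\phi_i^\top,\quad \Xi_t=\sum_{i\le t}\phi_i\epsilon_i,\quad \hat\theta_t=V_t^{-1}\sum_{i\le t}\phi_iy_i,\quad b_t=\hat\theta_t-\theta.$$
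Then
$$V_tb_t=\Xi_t-\theta.\tag{5}$$
GP-BTS maximizes $\langle\tilde\theta_t,\varphi(x)\rangle$, where $\tilde\theta_t\sim\mathcal N(\hat\theta_{\mathcal S(t)},v_t^2V_{t-1}^{-1})$. Conditioning on the past always includes the noise of pending rounds. We write $\Phi$ for the standard normal distribution function.

**Lemma 1 (Standard inequalities).**

1. *[1, Theorem 1] With probability at least $1-\delta$, we have $\Xi_t^\top V_t^{-1}\Xi_t\le\ln\det V_t+2\ln(1/\delta)$ for all $t$. This also applies to a single coordinate of the features.*
2. *(Maximal Azuma inequality) Let a martingale start at zero and have conditionally sub-Gaussian increments. The probability that its modulus reaches $y$ while the sum of its variance proxies is at most $s$ is at most $2e^{-y^2/2s}$.*
3. *(Gaussian concentration and isoperimetry [4]) If $Z$ is standard Gaussian and $F$ is $L$-Lipschitz, then $F(Z)-\mathbb EF(Z)$ is $L$-sub-Gaussian. For $g>0$,*
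$$\mathbb P[F>-Lg]\ge\Phi\big(\Phi^{-1}(\mathbb P[F>0])+g\big).$$

**Definition 1 (Cube arms).** Let $q$ be the power of two in $(d\ln T/16,\ d\ln T/8]$, and let $N'=\lfloor r/4q\rfloor$, so that $r/8\le N'q\le r/4$. Take $N'$ disjoint blocks of $q$ coordinates. A *cube arm* has entries $\pm\sqrt{N'/T}$ on one block and vanishes elsewhere. No other arm will use these coordinates.

**Lemma 2 (Embedding).** *Let $\mathcal A$ be a set of at most $r2^q$ vectors, called arms, that includes the cube arms. Suppose one arm has norm at most $1/10$ and the others have norm at most $T^{-1/4}/10$. There is a smooth kernel such that:*

- *every $\varphi(x)$ equals $w\phi$ for some $w\in[0,1]$ and $\phi\in\mathcal A$;*
- *every arm equals $\varphi(x)$ for infinitely many $x$;*
- *for $t\ge\sqrt T$, GP-BTS almost surely plays the arm maximizing $\langle\tilde\theta_t,\phi\rangle$.*

**Proof.** Let $K=\lfloor T^{1/4}\rfloor$. By (3), $r2^q\le T^{d/7}\le K^d$. Assign the box $\{x_1\le1/2\}$ to the first arm. Split the other half of $D$ into $K$ equal parts along each axis, and assign distinct boxes to the remaining arms.

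Fix a smooth $w_0:[0,1]\to[0,1]$, supported inside $(0,1)$, with $w_0=1$ on $[1/4,3/4]$ and $|w_0'|\le5$. On the box of $\phi$, let $\varphi$ be $\phi$ times the product of $d$ rescaled copies of $w_0$. Set $\varphi=0$ on unused boxes. Then $\|\partial_i\varphi\|\le1$.

For $t\ge\sqrt T$, the set $D_t$ meets the plateau of every box. Cube arms come in opposite pairs, so almost surely the best arm is unique and has a positive sampled value. Every maximizer over $D_t$ then has that arm as its feature. ∎

## B Regret Analysis for Large Inflation

**Lemma 3 (Overshoot).** *In Lemma 2, suppose that $\mathcal A$ contains an arm $\omega\mathbf e_s$, $\omega>0$, whose coordinate is used by no other arm. Let $v\ge1$ and*
$$\Delta=\min\Big\{\omega,\ \frac{vq}{8}\sqrt{N'/T}\Big\},\qquad\theta=(\Delta/\omega)\mathbf e_s.$$
*If the noise is $\mathcal N(0,1)$ and $v_t\ge v$ for all $t>T/2$, then $R_T\ge\Delta T/4$ with probability at least $1-1/r$.*

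**Proof.** Fix $t>T/2$. Some cube block has been used at most $T/N'$ times, so $(V_{t-1}^{-1})_{jj}\ge1/V_{t-1,jj}\ge1/2$ on it. The $\ell_1$ norm of $\tilde\theta_t$ on this block has mean at least $v_tq/\sqrt\pi$. It is a $v_t\sqrt q$-Lipschitz function of a standard Gaussian. Hence, with conditional probability at least $1-e^{-q/21}$, some cube arm has sampled value at least $(v_tq/4)\sqrt{N'/T}$.

By Lemma 1(2), $|\Xi_{i,s}|\le2\omega\sqrt{qT}$ for all $i\le T$, except with probability $2e^{-2q}\le2r^{-3}$. Suppose this bound holds at time $\mathcal S(t)$ and that $\omega\mathbf e_s$ has been played at least $T/16$ times by then. Its sampled value has mean at most $\Delta+32\sqrt{q/T}$ and standard deviation at most $4v_t/\sqrt T$. Since $q$ is large, it is played with conditional probability at most $1/8$.

By Azuma's inequality there are at most $T/8$ such plays, except with probability $e^{-cT}$. At most $T/16+M\le T/8$ plays occur before $T/16$ of them have been observed. So at least $T/4$ rounds of the second half use another arm, and each costs $\Delta$. ∎

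### B.1 Proof of Theorem 1

Use the cube arms and one further arm $\mathbf e_s/10$. Bounding the log-determinant of the cube part by its trace gives
$$\gamma_T\le\tfrac12\ln(1+T/100)+\tfrac12N'q\le r.$$
The rows of Hadamard matrices give $N'q$ orthogonal cube arms of squared norm $N'q/T$. Playing them equally often shows that $\gamma_t\ge cr$ for $t\ge T/4$.

Hence (1) satisfies $v_t\ge\max\{1,c\sqrt{\xi_Mr}\}$ for $t>T/2$. Since $q\sqrt{N'}\ge c\sqrt{rd\ln T}$, Lemma 3 proves the theorem. ∎

## C Regret Analysis for Small Inflation

### C.1 Useful Lemmas and Definitions

**The instance.** Put
$$\ell=\lceil\kappa\rceil^5,\quad \alpha=\ell^{-24},\quad \rho=\ell^{-30}r^{-1/2},\quad \Lambda=\sqrt{2/\pi}\,\ell^7,\quad N=\lfloor r/8\ell^8\rfloor,\quad t_0=T/r^8.$$
Let $n$ be the largest multiple of $2\ell$ not exceeding $T/r^6$. The hypotheses give
$$r\ge\ell^{360},\qquad n\ge Mr^{18}/2,\qquad \sqrt T\le t_0\le2n/r^2.$$
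Since $\kappa\ge\ln r$ is large, any fixed positive power of $\kappa$ absorbs absolute constants.

We describe each arm $\phi$ by $\psi=\sqrt n\,\phi$. Besides the cube coordinates there are a *shared* coordinate $o$, a set of $\lfloor r/4\rfloor$ *safe* coordinates $s_1,s_2,\dots$, and $N$ disjoint *gadgets*. The safe arms are $\psi=r^2\mathbf e_{s_j}$. The optimal arm will be
$$\psi^\star=r^2\mathbf e_{s_1}+r^{-1}\mathbf e_o.$$

A gadget consists of a coordinate $a$ and blocks $A_0,A_+,A_-$ of sizes $\ell^8,\ell^7,\ell^7$. Write $A$ for the union of the blocks and $\mathcal G=A\cup\{a\}$. A *sign vector* has all entries $\pm1$, and a *spike* is $\pm\mathbf e_j$. The gadget has all arms of the following three types.

| Type | On $A_0$ | On $A_+$ | On $A_-$ | $\psi_a$ | $\psi_o$ |
|---|---|---|---|---|---|
| $0$ (probe) | $(\sqrt2/\ell)\cdot$ sign vector | $0$ | $0$ | $\pm\alpha/2$ | $0$ |
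| $+$ | $\sqrt{6\ell^8}\cdot$ spike | sign vector | $\sqrt{2\ell^7}\cdot$ spike | $\alpha$ | $\rho$ |
| $-$ | $\sqrt{6\ell^8}\cdot$ spike | $\sqrt{2\ell^7}\cdot$ spike | sign vector | $-\alpha$ | $\rho$ |

A gadget has at most $2\ell^8$ coordinates and at most $2^{\ell^8+2}\le2^q$ arms, each with $\|\psi\|\le3\ell^4$. In total there are at most $r$ coordinates and $r2^q$ arms, all with $\|\phi\|^2\le2r^4/n$. So Lemma 2 applies. Also
$$V_{T,jj}\le r^{11},\qquad\|V_{t-1}-V_{\mathcal S(t)}\|\le4r^{-14}.\tag{6}$$

Let $\Delta=v\Lambda/10$. Set $\theta_o=1/2$ and $\theta_{s_j}=\Delta/r^2$, and let all other coordinates of $\theta$ vanish.

**Proposition 1.** *Suppose that $\ell^{90}\le v\le\ell^{-90}\sqrt r$, that (4) holds and that the noise is $\mathcal N(0,1)$. Then $\|\theta\|\le1$, and $R_T\ge r^2\sqrt T/4$ with probability at least $1-1/r$.*

The norm bound follows from $\Delta\le\sqrt r$. We assume the hypotheses of the proposition until the end of Section C.2.

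In round $t$, let $z=\tilde\theta_t/v_t$ and call $\langle\psi,z\rangle$ the *score* of $\psi$. The best scores of the three types in a gadget are
$$\begin{aligned}Y_0&=(\sqrt2/\ell)\|z_{A_0}\|_1+\alpha|z_a|/2,\\ Y_\pm&=\|z_{A_\pm}\|_1+\sqrt{2\ell^7}\,\|z_{A_\mp}\|_\infty+\sqrt{6\ell^8}\,\|z_{A_0}\|_\infty\pm\alpha z_a+\rho z_o.\end{aligned}\tag{7}$$

**Definition 2 (Regular rounds).** The definition is recursive. For a given gadget, let $n\ell^2u_0$, $nu_+$ and $nu_-$ be the numbers of earlier regular rounds in which its three types were played. Put $u=u_++u_-$ and
$$p_0=1+2u_0+6u,\qquad p_\pm=1+u_\pm+2u_\mp,\qquad\bar p_0=p_0/2,\qquad\bar p_\pm=p_\pm.$$
Round $t$ is *regular* if $t>t_0$ and:

- **(R1)** $|z_o-\hat\theta_{\mathcal S(t),o}/v_t|\le\kappa$.
- **(R2)** In each gadget, $\|z_{\mathcal G}\|_\infty\le\kappa$ and $|Y_\tau\sqrt{\bar p_\tau}/\Lambda-1|\le\ell^{-2}$ for each type $\tau$.
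- **(R3)** Some safe arm has score at least $\Lambda/(10\kappa)$.
- **(R4)** All cube arms, and all arms using a safe coordinate $s$ with $V_{t-1,ss}\ge r^4$, have score at most $\Lambda/4$.

**Definition 3 (Good rounds).** For a gadget, form $I+n^{-1}\sum\psi_{\mathcal G}\psi_{\mathcal G}^\top$, summing over its earlier regular plays. Its diagonal has average $p_\tau$ on $A_\tau$. Subtract $p_\tau$ from those diagonal entries, set the $aa$ entry to zero, and call the result $E$. Thus $E$ has trace zero on each block. Round $t$ is *good* if:

- **(G1)** For all $i<t$ and all $j$, $|\Xi_{i,j}|\le5\sqrt{\kappa V_{i,jj}}$ and $\Xi_i^\top V_i^{-1}\Xi_i\le25r\kappa$.
- **(G2)** At most $2t_0$ earlier rounds were irregular.
- **(G3)** In each gadget, all entries of $E$ have modulus at most $1/v$.

Whether a round is good depends only on the past. By (5), (G1) implies $\|b_i\|\le C\sqrt{r\kappa}$ for $i<t$.

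The first lemma is deterministic.

**Lemma 4 (Counts).**

1. *Always $u_0\le1$ and $u\le C\kappa^2$. Hence $1\le p_\tau\le C\kappa^2$, and each gadget has at most $2n\ell^2$ regular plays.*
2. *If a gadget has a regular play of type $+$ or $-$ by round $t$, then its number of regular probes up to round $\mathcal S(t)$ is within $6n$ of $n\ell^2/2$.*
3. *If at most $2t_0$ of the first $rn$ rounds are irregular, then every gadget has $u\ge1$ after round $rn$.*

**Proof.** Suppose type $\tau$ is played in a regular round. By (R2) and (R3), $\bar p_\tau\le C\kappa^2$, which bounds $u$. By (R2), also $\bar p_\tau\le(1+5\ell^{-2})\bar p_{\tau'}$ for each type $\tau'$ of the gadget. For a probe this gives
$$\tfrac12+u_0+3u\le(1+5\ell^{-2})(1+2u),$$
so $u_0\le\frac12+5\ell^{-2}$. At the first play of type $+$ or $-$ we have $u=0$, and it gives $u_0\ge\frac12-5\ell^{-2}$. Since $M\le n$, the first two claims follow.

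Suppose some gadget has $u<1$ after round $rn$. Then $Y_+\ge\Lambda/2$ in all regular rounds so far. By (R4), these rounds include no cube play and at most $n$ plays per safe coordinate. Counting rounds gives $rn\le2t_0+rn/4+2Nn\ell^2$, which is false. ∎

Next we compare the sample with a symmetric Gaussian. Put $h=\ell^{17}/v$.

**Lemma 5 (Law of the sample).** *Let $t>t_0$ be good. Fix a gadget, and condition on the past and on values of $z$ outside $\mathcal G$ that satisfy (R1). Let $P$ be the conditional law of $z_{\mathcal G}$, and let $\mathcal B$ be the set where (R2) holds for this gadget. There is a vector $\beta$ with*
$$|v_t\beta_j-\Xi_{\mathcal S(t),j}|\le\ell^{-24}\qquad(j\in\mathcal G)\tag{8}$$
*for which the following holds. Let $Q$ be the product law with $z_j\sim\mathcal N(0,1/p_\tau)$ on $A_\tau$ and $z_a\sim\mathcal N(\beta_a/p_a,1/p_a)$, where $p_a=V_{t-1,aa}\in[1,2]$. On the box $\|z_{\mathcal G}\|_\infty\le\kappa$,*
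$$\frac{dP}{dQ}=\mathcal Z\,(1+H+O(h^2)),\qquad H=\sum_{j\in A}\beta_jz_j-\tfrac12z_{\mathcal G}^\top Ez_{\mathcal G},\qquad|H|\le h,\tag{9}$$
*with a normalizer $\mathcal Z\le2$. Also $Q(\mathcal B^c)\le r^{-14}$.*

*Moreover, given the past, round $t$ is irregular with probability at most $r^{-12}$.*

**Proof.** Write $V=V_{t-1}$ and $S=\mathcal S(t)$. Rows of $V$ indexed by $\mathcal G$ vanish outside $\mathcal G\cup\{o\}$. So $P$ has density proportional to $\exp(-\frac12z_{\mathcal G}^\top V_{\mathcal{GG}}z_{\mathcal G}+\beta^\top z_{\mathcal G})$, where
$$v_t\beta_j=\Xi_{S,j}+\tfrac12V_{S,jo}+\big((V-V_S)\hat\theta_S\big)_j-V_{jo}v_tz_o.$$
Lemma 4 and (G2) give $|V_{jo}|,|V_{S,jo}|\le\rho\ell^5$. By (R1) and (G1), $v_t|z_o|\le C\sqrt{r\kappa}$. Together with (6), this proves (8). Since $V_{jj}\le C\kappa^2$, we also get $|\beta_j|\le C\kappa^{3/2}/v$.

On the box, (G3) now gives $|H|\le C\ell^{16}\kappa^2/v\le h$. Irregular rounds contribute at most $36\ell^8/r^2$ to each entry of $V_{\mathcal{GG}}$, and hence at most $h^2$ to the log-density. This proves (9).

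Under $Q$, Gaussian concentration and (7) give $\|z_{\mathcal G}\|_\infty\le\kappa$ and $|Y_\tau-\Lambda/\sqrt{\bar p_\tau}|\le C\kappa\ell^4$, except with probability $Cre^{-c\kappa^2}\le r^{-14}$. The relative error is at most $C\kappa^2\ell^{-3}\le\ell^{-2}$. This bounds $Q(\mathcal B^c)$, and integrating (9) gives $\mathcal Z\le2$.

It remains to bound the probability of an irregular round. Condition (R1) fails with probability at most $2e^{-\kappa^2/2}$, since $V\succeq I$. The law $P$ has covariance at most $I$ and mean of norm at most one. Therefore $P(\mathcal B^c)\le Cre^{-c\kappa^2}+3Q(\mathcal B^c)$, and we sum this over the gadgets.

For a safe coordinate $s$ we always have $0\le V_{so}\le r^{-3}V_{ss}$, with $V_{so}=0$ unless $s=s_1$. For $s\ne s_1$, the variables $z_s$ are independent with variance at least $1/(2V_{S,ss})$. By (5), $|b_{S,s}|\le6\sqrt{\kappa/V_{S,ss}}$. As $v_t\ge\ell^{90}$, each of these safe arms has score at least $\Delta/v_t\ge\Lambda/(10\kappa)$ with probability at least $1/3$. So (R3) fails with probability at most $e^{-cr}$.

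If $V_{ss}\ge r^4$, row $s$ of (5) gives $r^2|b_{S,s}|\le C\sqrt\kappa$. Also
$$\operatorname{Var}z_s=1/V_{ss}+(V_{so}/V_{ss})^2\operatorname{Var}z_o\le2r^{-4}.$$
An arm using $s$ thus has a score with mean at most $\Lambda/10+1$ and standard deviation at most $2$. Cube scores are at most $r^{-5/2}\|z\|$, and $\|z\|\le r$ except with probability $e^{-cr}$. Hence (R4) fails with probability at most $Cre^{-c\kappa^2}$. ∎

The next lemma is the main step. Its first three parts keep each block nearly isotropic, and the fourth describes the amplification. Let $J_\tau$ indicate that the round is regular and type $\tau$ of the given gadget is played. Let $J=J_0+J_++J_-$, and let $\psi$ be the arm played. Put $\nu=\alpha\ell/2$ and $\zeta=\kappa^{-3}$. For a sign $\iota\in\{+1,-1\}$, put
$$W=\iota(u_+-u_-),\qquad g=\ell^2\max\{W,0\}+\ell^{-53}/v.$$

**Lemma 6 (Drifts).** *In a good round, each of the following has conditional expectation at most $r^{-11}$ given the past.*

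- **(a)** $\big(\operatorname{sgn}(E_{ij})\psi_i\psi_j-\ell^{43}/v^2\big)J$, *for distinct $i,j\in A$.*
- **(b)** $\big(\operatorname{sgn}(E_{ii}-E_{jj})(\psi_i^2-\psi_j^2)-\ell^{43}/v^2\big)J$, *for $i,j$ in the same block.*
- **(c)** $(\pm\psi_j\psi_a/\alpha-6\ell^{21}/v)J$ *and* $(\pm\psi_j\psi_o/\rho-6\ell^{21}/v)J$, *for $j\in A$.*
- **(d)** *For either sign $\iota$,*
$$\Big(\tfrac1{20}\min\{g,1\}(J_++J_-)-\iota(J_+-J_-)\Big)\mathbf 1\big\{\iota\,\Xi_{\mathcal S(t),a}\ge\nu\zeta,\ W\ge-1/r\big\}.$$

**Proof.** Condition also on $z$ outside $\mathcal G$. We may assume that $t>t_0$ and that the regularity conditions on those coordinates hold, since otherwise $J=0$. Let $\vartheta$ be the best score of an arm outside the gadget, and put
$$F_\tau=Y_\tau-\max\{\vartheta,\ Y_{\tau'}:\tau'\ne\tau\}.$$
Then $J_\tau=\mathbf 1\{z_{\mathcal G}\in\mathcal B,\ F_\tau>0\}$ almost surely.

Signed permutations within the three blocks preserve $Q$ and each $J_\tau$. They act on the chosen arm in the same way as on $z$. The average of $H$ over this group is zero, because $E_{aa}=0$ and $E$ has trace zero on each block. By (9),
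$$\mathbb E_PJ_\tau=\mathcal Z(1+O(h^2))\,\mathbb E_QJ_\tau.\tag{10}$$
Likewise, if a bounded function $\chi$ has group average zero, then
$$\mathbb E_P[\chi J]=\mathcal Z\,\mathbb E_Q[\chi HJ]+O(\|\chi\|_\infty h^2)\,\mathbb E_PJ.\tag{11}$$

*Part (a).* The chosen arm has $\psi_j=|\psi_j|\operatorname{sgn}z_j$ for $j\in A$. Averaging $\psi_i\psi_jH$ over sign changes leaves $-E_{ij}|\psi_i\psi_jz_iz_j|$. So the first term in (11) has sign opposite to $E_{ij}$. The error coefficient is at most $C\ell^8h^2\le\ell^{43}/v^2$.

*Part (b).* Average $(\psi_i^2-\psi_j^2)H$ over sign changes and the transposition of $i$ and $j$. The result is
$$-\tfrac14(E_{ii}-E_{jj})(\psi_i^2-\psi_j^2)(z_i^2-z_j^2).$$
The product of the last two factors is nonnegative, because sign vectors have equal squared entries and a chosen spike sits at the largest $|z_j|$. Conclude as in (a).

*Part (c).* The values $\psi_a$ and $\psi_o$ are invariant under the group. So $\psi_j\psi_a/\alpha$ and $\psi_j\psi_o/\rho$ have average zero and modulus at most $3\ell^4$. Apply (10) and (11) with $|H|\le h$.

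*Part (d).* By symmetry take $\iota=+1$, and assume the indicator equals one. By (8), the mean $m=\beta_a/p_a$ of $z_a$ under $Q$ satisfies
$$m\ge\nu\zeta/(4\kappa v)\ge\ell^{-24}/v.$$
Let $\sigma_\tau=p_\tau^{-1/2}$ for $\tau\in\{0,+,-,a\}$. From one standard Gaussian vector $Z=(Z_0,Z_1,Z_2,Z_a)$, build two samples of $Q$, with coordinates ordered as $(A_0,A_+,A_-,a)$:
$$z=(\sigma_0Z_0,\ \sigma_+Z_1,\ \sigma_-Z_2,\ m+\sigma_aZ_a),\qquad z'=(\sigma_0Z_0,\ \sigma_+Z_2,\ \sigma_-Z_1,\ m-\sigma_aZ_a).$$
By (7), $|Y_0(z)-Y_0(z')|\le\alpha m$, and
$$\begin{aligned}Y_+(z)-Y_-(z')&=(\sigma_+-\sigma_-)\big[\|Z_1\|_1-\sqrt{2\ell^7}\|Z_2\|_\infty\big]+2\alpha m,\\ Y_+(z')-Y_-(z)&=(\sigma_+-\sigma_-)\big[\|Z_2\|_1-\sqrt{2\ell^7}\|Z_1\|_\infty\big]+2\alpha m.\end{aligned}$$
Except with probability $r^{-12}$, both brackets lie in $[\ell^7/2,\ell^7]$.

Now $p_--p_+=W$. If $W\ge0$, then $\sigma_+-\sigma_-\ge cW/\kappa^3$. If $-1/r\le W<0$, then $|\sigma_+-\sigma_-|\ell^7\le\ell^7/r\le\alpha m/2$. Since $\alpha m\ge\ell^{-48}/v$, in either case both differences are at least $6\ell^4g+\alpha m$. Outside the exceptional event, therefore,
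$$F_+(z)\ge F_-(z')+6\ell^4g.$$

The function $F_-(z')$ is $6\ell^4$-Lipschitz in $Z$. With $Q_\pm=Q(F_\pm>0)$, Lemma 1(3) gives
$$Q_+\ge\Phi\big(\Phi^{-1}(Q_-)+g\big)-r^{-12}.$$
As $Q_++Q_-\le1$, this forces $Q_-\le0.6$. Since $\Phi'/\Phi\ge1/6$ on $(-\infty,\Phi^{-1}(0.6)+1]$, we get $Q_+\ge(1+\min\{g,1\}/6)Q_--r^{-12}$. Rearranging,
$$Q_+-Q_-\ge\tfrac1{13}\min\{g,1\}(Q_++Q_-)-r^{-12}.$$
Finally, $|Q_\pm-\mathbb E_QJ_\pm|\le r^{-14}$ and $h^2\le\ell^{-3}\min\{g,1\}$. So (10) proves (d). ∎

For each gadget, draw an independent standard normal sequence $\varepsilon_1,\varepsilon_2,\dots$ in advance. Let the noise of its $i$-th regular probe be $\operatorname{sgn}(\psi_a)\varepsilon_i$. This leaves the law of the interaction unchanged. Define
$$X=\frac1{\ell\sqrt n}\sum_{i\le n\ell^2/2}\varepsilon_i.$$
Across gadgets, these variables are independent $\mathcal N(0,1/2)$.

**Lemma 7 (The typical trajectory).** *With probability at least $1-1/r$, all of the following hold.*

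1. *Every round is good, and at most $2t_0$ rounds are irregular.*
2. *Each variable in Lemma 6 has sum at most $nr^{-3}$ over every interval of rounds.*
3. *In every gadget, $|V_{t,oj}|\le\rho\ell^{24}/v$ for all $j\in A$ and $t\le T$.*
4. *If a gadget has a regular play of type $+$ or $-$ by round $t$, then $|\Xi_{\mathcal S(t),a}-\nu X|\le\nu\zeta$.*
5. *At least $N/3$ gadgets have $|X|\ge1/2$.*

**Proof.** By Lemma 1(1) and (6), (G1) holds throughout except with probability $(r+1)r^{-3}$. By Lemma 5 and Markov's inequality, at most $t_0$ good rounds after $t_0$ are irregular, except with probability $r^{-4}$.

Lemma 6 lists at most $Cr^2$ sequences, each bounded by $20\ell^8$. Set them to zero in rounds that are not good, and apply Lemma 1(2) to their centered versions. Except with probability $Cr^2e^{-c\kappa^2}$, all interval sums are at most
$$C\ell^8\kappa\sqrt T+Tr^{-11}\le nr^{-3}.$$

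On these events we show by induction that all rounds are good. Only (G3) needs checking. For distinct $i,j\in A$, sum (a) over the rounds since $E_{ij}$ last acquired its current sign. By Lemma 4(1),
$$|E_{ij}|\le9\ell^8/n+2\ell^{45}/v^2+r^{-3}\le1/v.$$
Part (b) bounds $|E_{ii}-E_{jj}|$ within a block in the same way. This bounds $|E_{ii}|$, since the block has trace zero. Part (c) gives $|E_{ja}|\le\alpha(12\ell^{23}/v+r^{-3})\le1/v$. This proves claims 1 and 2. Part (c) and (G2) also give
$$|V_{t,oj}|\le\rho\,(12\ell^{23}/v+r^{-3}+12\ell^4/r^2),$$
which proves claim 3.

For claim 4, Lemmas 4(2) and 1(2) show that the regular probes contribute $\nu(X+O(\sqrt\kappa/\ell))$ to $\Xi_{\mathcal S(t),a}$. The other rounds contribute a martingale whose total variance is at most $C\alpha^2\kappa^2$ while (G2) holds. It therefore stays below $C\alpha\kappa^{3/2}$ in modulus. Each bound fails with probability at most $r^{-4}$ per gadget. The two errors total at most $C\nu\kappa^{3/2}/\ell\le\nu\zeta$.

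Claim 5 fails with probability at most $e^{-cN}$, because $\mathbb P[|X|\ge1/2]>0.47$. ∎

**Lemma 8 (The allocation follows the noise).** *On the event of Lemma 7, consider a gadget with $|X|\ge3\zeta$. Whenever $u\ge1$, it satisfies*
$$\operatorname{sgn}(X)(u_+-u_-)\ge1/100.$$

**Proof.** Take $\iota=\operatorname{sgn}X$. By Lemma 7(4), $\iota\,\Xi_{\mathcal S(t),a}\ge\nu\zeta$ whenever $J_++J_-=1$. Summing (d) from the first round shows inductively that $W\ge-r^{-3}$ throughout. So the indicator in (d) equals one whenever $J_++J_-=1$. Over every interval of rounds, $W$ therefore increases by at least
$$\frac1{20n}\sum\min\{g,1\}(J_++J_-)-r^{-3}.\tag{12}$$
In particular, $W$ never falls more than $r^{-3}$ below an earlier value. Since $g\ge1/r$, it follows that $g$ never falls below half of an earlier value.

Consider an interval that starts with $g=g_0\le1$ and during which $u$ grows by $1/\ell$. By (12), $g$ increases by at least $\ell g_0/40-2\ell^2r^{-3}\ge g_0$, so it doubles. After at most $2\kappa$ such intervals we have $g\ge1$, and at that time $u\le2\kappa/\ell\le1/2$. From then on $g\ge1/2$. Once $u\ge1$, (12) gives $W\ge1/80-2r^{-3}$. ∎

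### C.2 Proof of Proposition 1

Work on the event of Lemma 7. We show by induction that $\psi^\star$ is not played in any regular round $t>2rn$. Assume this for earlier rounds, so that multiples of $\psi^\star$ have been played at most $3rn$ times. Evaluate $V$, $\Xi$, $b$, $\hat\theta$ and all counts after round $\mathcal S(t)\ge rn$. By Lemma 4(3), every gadget has $u\ge1$.

*Contribution of one gadget.* By (5),
$$V_{\mathcal{GG}}b_{\mathcal G}=\Xi_{\mathcal G}-V_{\mathcal Go}b_o.$$
The entries of $\Xi_{\mathcal G}$ have modulus at most $C\kappa^{3/2}$, and those of $V_{\mathcal Go}b_o$ at most $\ell^{-24}$. As $V_{\mathcal{GG}}\succeq I$, we get $\|b_{\mathcal G}\|_1\le\ell^9$. In row $a$ we have $|V_{aj}|\le2/v$ for $j\in A$, so Lemma 7(4) gives
$$|V_{aa}b_a-\nu X|\le2\nu\zeta,\qquad 1\le V_{aa}\le2.$$
Also $V_{oa}=\rho\alpha(u_+-u_-+O(r^{-2}))$. If $|X|\ge3\zeta$, Lemma 8 yields
$$V_{oa}b_a\ge c\rho\alpha\nu|X|.$$
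Otherwise $|V_{oa}b_a|\le C\kappa^2\zeta\rho\alpha\nu=C\rho\alpha\nu/\kappa$. In both cases, Lemma 7(3) gives
$$\sum_{j\in A}|V_{oj}b_j|\le\rho\ell^{33}/v\le\rho\alpha\nu/\kappa.$$
Summing over the gadgets and using Lemma 7(5),
$$\sum_{\mathcal G}V_{o\mathcal G}b_{\mathcal G}\ge c\rho\alpha\nu N\ge c\,\ell^{-85}\sqrt r.\tag{13}$$

*The shared coordinate.* Write $s=s_1$. Plays of $\psi^\star$ add at most $3/r$ to $V_{oo}$, and gadget plays add at most $C\rho^2N\kappa^2$. So $V_{oo}\le2$ and $|\Xi_o|\le C\sqrt\kappa$. By Cauchy–Schwarz, $|V_{os}|\le\sqrt{3V_{ss}/r}$. Row $s$ of (5) then gives $\sqrt{V_{ss}}\,|b_s|\le C\sqrt\kappa$, so $|V_{os}b_s|\le1$.

Row $o$ of (5), combined with (13), now gives
$$V_{oo}b_o\le C\sqrt\kappa-c\,\ell^{-85}\sqrt r.$$
Hence $\hat\theta_o\le-\ell^{-86}\sqrt r<-\kappa v_t$. By (R1), $z_o<0$. The safe arm $r^2\mathbf e_{s_1}$ therefore beats $\psi^\star$, which completes the induction.

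At least $T-3rn\ge T/2$ regular rounds use an arm other than $\psi^\star$. Each has regret at least $1/(2r\sqrt n)$. Since $n\le T/r^6$, we obtain $R_T\ge r^2\sqrt T/4$. ∎

### C.3 Proof of Theorem 2

Use the kernel of Section C.1, which does not depend on $v$. It has $k(x,x)\le2r^4/n\le1/M$. By (6) and Hadamard's inequality, $\gamma_T\le6r\ln r$. For $t\ge T/(2r^8)$, playing the safe arms equally often gives
$$\gamma_t\ge\tfrac12\lfloor r/4\rfloor\ln r\ge\tfrac19r\ln r.$$
Note that $\ell^{90}\le\kappa^{490}$. There are three cases.

*Case $v>\ell^{-90}\sqrt r$.* Apply Lemma 3 to the safe arm on $s_2$, with $\ell^{-90}\sqrt r$ as the lower bound on the inflation. Here $\omega=r^2/\sqrt n$, so the minimum in that lemma is its second term. Therefore
$$R_T\ge c\,\ell^{-90}r\sqrt{dT\ln T}\ge\kappa^{-500}\gamma_T\sqrt{dT\ln T}.$$

*Case $\ell^{90}\le v\le\ell^{-90}\sqrt r$.* Proposition 1 gives $R_T\ge r^2\sqrt T/4$.

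*Case $1\le v<\ell^{90}$.* Put $\varsigma=v/\ell^{90}$. Multiplying $f$, the noise and the inflation by the same positive number does not change the actions of GP-BTS. Take the instance of Proposition 1 for the value $\ell^{90}$, and multiply its function and noise by $\varsigma$. Since $r\ge\ell^{360}$,
$$R_T\ge\ell^{-90}r^2\sqrt T/4\ge r^{7/4}\sqrt T/4.$$

The last two cases cover every $v\le\kappa^{-500}\sqrt r$. They also imply the general bound, because $\gamma_T\sqrt{d\ln T}\le6r^{3/2}\ln r$. Only the last case uses $\varsigma<1$. ∎
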